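\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{hyp}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}

\title{Linear Models under Data Combination:\\ Identification by Ironing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of D'Haultf\oe uille, Gaillac and Maurel, which describes the identified set of a linear regression when only the marginal distributions of the outcome and of the regressors are known. The original proof rests on Strassen's theorem and on weak optimal transport. Ours uses neither. For each admissible coefficient, we write down a joint distribution that rationalizes it: the outcome is matched by rank with the regression index, after the ranks have been shuffled within intervals obtained by ironing. The marginals are correct by construction, and the regression equation follows from one envelope inequality.
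\end{abstract}

\section{Introduction}

This paper revisits the identification of $\beta_0\in\R^p$ in the model
$$E(Y|X)=\alpha_0+X'\beta_0,$$
when the data reveal $F_Y$ and $F_X$ but nothing else about the pair $(X,Y)$. In their Theorem~1, \citet[DGM hereafter]{DGM} show that the identified set is convex and compact, and that its radius in each direction is an infimum of ratios of superquantiles. Their analysis of partially linear models and their inference method are built on this result.

\medskip
The difficult part is sharpness. Given a vector $\beta$ satisfying the superquantile inequalities, one must produce a joint distribution with the prescribed marginals under which the regression has slope $\beta$. DGM first translate the inequalities into the convex order. They then apply the theorem of \citet{Strassen} to the index $X'\beta$. Finally, they pass from conditioning on $X'\beta$ to conditioning on $X$ with the duality and existence theorems of \citet{BBP}.

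\medskip
We replace these steps with a formula. Rank the population by $X'\beta$, redraw the ranks uniformly within some intervals, and assign to each individual the quantile of $Y$ at her new rank. The outcome then has the right distribution whatever the intervals are, even if they are chosen at random. We take the intervals on which an explicit function, depending linearly on a uniform parameter, lies strictly below its least concave majorant. Differentiating this majorant in the parameter yields the regression equation. The argument involves no separation theorem and no approximating sequence of distributions. Atoms, unbounded supports, multivariate regressors and boundary points of the identified set require no separate treatment.

\subsubsection*{Related literatures}

Weak optimal transport can be removed from DGM's proof by a standard device: take a martingale kernel from Strassen's theorem and draw the outcome from it, independently of $X$ given the index \citep[see][for a transfer argument of this kind]{Sinander}. But this leaves the whole existence problem inside Strassen's theorem. That theorem is usually proved by separation in a space of measures or, on the real line, as a limit of elementary transformations \citep{CW,MP}.

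\medskip
The most direct alternative that we know of is the coupling of \citet{JM}, which also starts from integrated quantile functions. They split the difference of the two quantile functions into its positive and negative parts, construct an ordered coupling of these parts, and disintegrate it in both directions. They then check that certain ratios of quantile differences are probabilities, compute the second marginal, and verify the martingale property. Our construction has no auxiliary coupling, no disintegration and no weights to check. Since shuffling visibly preserves the marginals, only the conditional mean has to be computed.

\medskip
Several of our ingredients come from earlier work. Ironing is due to \citet{Myerson}, and the envelope argument is an elementary case of \citet{MS}. \citet{KMS} show that averaging a monotone function over intervals gives the extreme points of the set of monotone functions it majorizes, so that Choquet's theorem guarantees a mixture of the type we exhibit. Closest in spirit is the sunset coupling of \citet{BJ}. It is also a uniform mixture indexed by closed sets, and it can be described through convex hulls by the formula of \citet{BHN}. It moves values to the endpoints of intervals, whereas we shuffle ranks within intervals. Lastly, for uniform distributions on $n$ points, our intervals are in essence the groups of jobs formed by the level algorithm for preemptive scheduling \citep{HLS}. Our contribution is to combine ironing and the envelope argument into a direct proof of existence, which to our knowledge is new. The proof does not invoke any theorem from these papers.

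\subsubsection*{Organization of the paper}

Section~\ref{sec:id} states the theorem, explains the construction and works through two examples. Section~\ref{sec:concl} is a brief conclusion. The complete proof is in the Appendix.

\section{Identification}\label{sec:id}

We keep the notation of DGM. The unit sphere of $\R^p$ is $\Sp$ and the origin is $0_p$. A random variable $A$ has cdf $F_A$, quantile function $F_A^{-1}(t)=\inf\{x:F_A(x)\ge t\}$, variance $V(A)$ and centered version $A_0=A-E(A)$. We also write $x^+=\max(x,0)$ and, for integrable $A$,
$$I_A(\alpha)=\int_\alpha^1F_A^{-1}(t)\,dt,\qquad \alpha\in[0,1].$$
The function $I_A$ is continuous and concave. If $E(A)=0$, it vanishes at $0$ and $1$. By concavity it is then nonnegative, and it is positive on $(0,1)$ unless $A=0$ almost surely (a.s.).

\subsection{Characterization of the identified set}

\begin{hyp}\label{hyp:mom}
$Y\in\R$ and $X\in\R^p$ have finite second moments, $V(Y)>0$, the matrix $V(X)$ is invertible, and $E(Y|X)=\alpha_0+X'\beta_0$ for some $\alpha_0\in\R$ and $\beta_0\in\R^p$.
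\end{hyp}

The identified set collects the slopes generated by some coupling of the two marginals:
$$\B=\left\{\beta\in\R^p:\ \exists\,(\widetilde X,\widetilde Y)\text{ with }\widetilde X\eqd X,\ \widetilde Y\eqd Y,\ E(\widetilde Y_0|\widetilde X_0)=\widetilde X_0'\beta\right\}.$$
For cdfs $F$ and $G$ of nondegenerate distributions with mean zero, let
$$S(F,G)=\inf_{\alpha\in(0,1)}\frac{\int_\alpha^1F^{-1}(t)\,dt}{\int_\alpha^1G^{-1}(t)\,dt}.$$

\begin{thm}[DGM, Theorem 1]\label{thm:main}
Under Assumption~\ref{hyp:mom},
\begin{equation}\label{eq:main}
\B=\left\{\lambda q:\ q\in\Sp,\ 0\le\lambda\le S(F_{Y_0},F_{X_0'q})\right\}.
\end{equation}
Moreover, $\B$ is convex and compact, and
$$0_p\in\B\subset\B^V:=\{\beta\in\R^p:\ \beta'V(X)\beta\le V(Y)\}.$$
\end{thm}

The idea of the proof is as follows. Equation~\eqref{eq:main} says that $\beta\in\B$ if and only if the index $Z=X_0'\beta$ satisfies $I_Z\le I_{Y_0}$. Necessity comes from Jensen's inequality. For sufficiency, let $K_s$ be the least concave majorant of
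$$I_Z-s\,I_{Y_0},\qquad s\in[0,1].$$
Then $K_0=I_Z$, and the condition $I_Z\le I_{Y_0}$ means exactly that $K_1=0$.

\medskip
Now shuffle the ranks of $Z$ within the intervals where $K_s$ exceeds $I_Z-sI_{Y_0}$, and assign the values of $Y_0$ according to the new ranks. Let $L_s(\alpha)$ be the total outcome received by those whose initial rank is above $\alpha$. The number $K_s(\alpha)$ is the height at $\alpha$ of the highest chord of $I_Z-sI_{Y_0}$, and $L_s(\alpha)$ is the height of the chord of $I_{Y_0}$ over the same interval. The envelope theorem therefore gives $\partial K_s(\alpha)/\partial s=-L_s(\alpha)$ for almost every $s$, so that
$$\int_0^1L_s(\alpha)\,ds=K_0(\alpha)-K_1(\alpha)=I_Z(\alpha).$$
Thus, if $s$ is drawn uniformly, the outcome and the index have the same mean above every rank, and hence at almost every rank. As the assignment uses $X$ only through the rank, the conditional mean given $X$ is $Z$.

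\begin{remark}
Parts 1 and 2 of the proof use only that $Y$ is integrable and that $Z$ is an integrable function of $X$ with mean zero. For any such $Z$, they establish the equivalence of: (i) the existence of a coupling with $E(Y_0|X)=Z$; (ii) $E[\phi(Z)]\le E[\phi(Y_0)]$ for all convex $\phi$; (iii) $I_Z\le I_{Y_0}$. We thus also recover DGM's description of $\B$ by the convex order and, taking $X=Z$, Strassen's theorem on the real line.
\end{remark}

\subsection{Numerical illustration}

Suppose first that $X$ and $Y$ are Gaussian. Then $I_Z=\rho I_{Y_0}$ with $\rho=[\beta'V(X)\beta/V(Y)]^{1/2}$, so $\B=\B^V$. No rank is shuffled if $s\le\rho$, and all ranks are shuffled together if $s>\rho$. We obtain the mixture of the comonotone and independent couplings with weights $\rho$ and $1-\rho$.

\medskip
Next, let $X$ be uniform on $\{-3,1,2\}$, $Y$ be uniform on $\{-3,0,3\}$ and $\beta=1$, a boundary point of $\B$. On the three thirds of $[0,1]$, the slopes of $I_Z-sI_{Y_0}$ are $3-3s$, $-1$ and $3s-2$. For $s\le1/3$ this function is concave, and the three values of $X$ receive the outcomes $(-3,0,3)$. For $1/3<s<1$ the ranks in $(1/3,1)$ are shuffled, and the mean outcomes are $(-3,3/2,3/2)$. Averaging over $s$ gives the required regression:
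$$\tfrac13\,(-3,0,3)+\tfrac23\,(-3,\tfrac32,\tfrac32)=(-3,1,2).$$

\section{Conclusion}\label{sec:concl}

The sharpness of DGM's bounds can be proved with the two integrated quantile functions that define them. Ironing a one-parameter combination of these functions produces, for every point of the identified set, an explicit data-generating process that rationalizes it.

\begin{thebibliography}{99}

\bibitem[Backhoff-Veraguas et~al.(2019)]{BBP}
Backhoff-Veraguas, J., M.~Beiglb\"ock, and G.~Pammer (2019). Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calculus of Variations and Partial Differential Equations} 58, 203.

\bibitem[Beiglb\"ock et~al.(2022)]{BHN}
Beiglb\"ock, M., D.~Hobson, and D.~Norgilas (2022). The potential of the shadow measure. \emph{Electronic Communications in Probability} 27. arXiv:2008.09936.

\bibitem[Beiglb\"ock and Juillet(2021)]{BJ}
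Beiglb\"ock, M. and N.~Juillet (2021). Shadow couplings. \emph{Transactions of the American Mathematical Society} 374. arXiv:1609.03340.

\bibitem[Chacon and Walsh(1976)]{CW}
Chacon, R.~V. and J.~B. Walsh (1976). One-dimensional potential embedding. \emph{S\'eminaire de Probabilit\'es} X, 19--23.

\bibitem[D'Haultf\oe uille et~al.(2025)]{DGM}
D'Haultf\oe uille, X., C.~Gaillac, and A.~Maurel (2025). Partially linear models under data combination. \emph{Review of Economic Studies} 92. arXiv:2204.05175.

\bibitem[Horvath et~al.(1977)]{HLS}
Horvath, E.~C., S.~Lam, and R.~Sethi (1977). A level algorithm for preemptive scheduling. \emph{Journal of the ACM} 24, 32--43.

\bibitem[Jourdain and Margheriti(2020)]{JM}
Jourdain, B. and W.~Margheriti (2020). A new family of one dimensional martingale couplings. \emph{Electronic Journal of Probability} 25, no.~136.

\bibitem[Kleiner et~al.(2021)]{KMS}
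Kleiner, A., B.~Moldovanu, and P.~Strack (2021). Extreme points and majorization: Economic applications. \emph{Econometrica} 89, 1557--1593.

\bibitem[Machina and Pratt(1997)]{MP}
Machina, M. and J.~Pratt (1997). Increasing risk: Some direct constructions. \emph{Journal of Risk and Uncertainty} 14, 103--127.

\bibitem[Milgrom and Segal(2002)]{MS}
Milgrom, P. and I.~Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70, 583--601.

\bibitem[Myerson(1981)]{Myerson}
Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Rockafellar and Uryasev(2002)]{RU}
Rockafellar, R.~T. and S.~Uryasev (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance} 26, 1443--1471.

\bibitem[R\"uschendorf(2009)]{Ru}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.

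\bibitem[Sinander(2026)]{Sinander}
Sinander, L. (2026). Not Strassen's theorem. arXiv:2611.15527.

\bibitem[Strassen(1965)]{Strassen}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Notation and standard facts}

Throughout, ``uniform'' means uniformly distributed on $(0,1)$.

\paragraph{Ranks.} If $\xi$ is uniform and independent of $Z$, then $U=(1-\xi)F_Z(Z-)+\xi F_Z(Z)$ is uniform and $Z=F_Z^{-1}(U)$ a.s. \citep[Proposition~2.1]{Ru}. We call $U$ the rank of $Z$, with ties broken by $\xi$.

\paragraph{Concave majorants.} Let $h$ be continuous on $[0,1]$, with least concave majorant $K$. Then $K$ is continuous and the \emph{contact set} $C=\{K=h\}$ contains $0$ and $1$. The complement of $C$ is thus a countable union of disjoint open intervals, which we call \emph{gaps}. On the closure of each gap, $K$ is affine.\footnote{For completeness, here is a proof. Given $\eta>0$, we have $h(u)\le K(u)\le h(0)+\eta+Mu$ on $[0,1]$ for $M$ large. So $K(0)=h(0)$ and $K$ is continuous at $0$. The same holds at $1$, and concavity gives continuity in between. Given a gap $(a,b)$, let $\ell$ be the affine function equal to $K$ at $a$ and $b$. By concavity, $K\ge\ell$ on $[a,b]$ and $h\le K\le\ell$ outside $(a,b)$. If $\delta=\max(h-\ell)$ were positive, it would be attained at some $u\in(a,b)$, and $K(u)\le\ell(u)+\delta=h(u)$ would put $u$ in $C$. Hence $h\le\ell$, and so $K=\ell$ on $[a,b]$.}

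\subsection{Theorem~\ref{thm:main}}

Let $\B'=\{\beta\in\R^p:\ I_{X_0'\beta}\le I_{Y_0}\}$. For $q\in\Sp$, the variable $X_0'q$ is centered with positive variance, so $I_{X_0'q}>0$ on $(0,1)$. Also, $I_{\lambda X_0'q}=\lambda I_{X_0'q}$ for $\lambda\ge0$. Hence $\B'$ is the right-hand side of \eqref{eq:main}.

\subsubsection*{1. $\B\subset\B'$}

For integrable $A$ and $\alpha\in(0,1)$, we have the formula of \citet{RU}:
\begin{equation}\label{eq:min}
I_A(\alpha)=\min_{c\in\R}\left\{(1-\alpha)c+E[(A-c)^+]\right\}.
\end{equation}
Indeed, $\int_\alpha^1(F_A^{-1}(t)-c)\,dt\le\int_0^1(F_A^{-1}(t)-c)^+dt$, with equality at $c=F_A^{-1}(\alpha)$. If $\beta\in\B$, the conditional Jensen inequality gives $E[\phi(X_0'\beta)]\le E[\phi(Y_0)]$ for all convex $\phi$. Taking $\phi(x)=(x-c)^+$ and using \eqref{eq:min}, we get $\beta\in\B'$.

\subsubsection*{2. $\B'\subset\B$}

Fix $\beta\in\B'$ and let $Z=X_0'\beta$. For $s\in[0,1]$, let $K_s$ be the least concave majorant of $h_s=I_Z-sI_{Y_0}$, and $C_s$ its contact set. Since $h_0$ is concave, while $h_1$ is nonpositive and vanishes at $0$ and $1$,
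\begin{equation}\label{eq:ends}
K_0=I_Z,\qquad K_1=0.
\end{equation}
Since $K_s+|t-s|\max I_{Y_0}$ is a concave majorant of $h_t$ for all $s$ and $t$,
\begin{equation}\label{eq:lip}
|K_t-K_s|\le|t-s|\max I_{Y_0}.
\end{equation}

\paragraph{The coupling.} Let $\xi,W,T$ be uniform, with $X,\xi,W,T$ mutually independent, and let $U$ be the rank of $Z$ with ties broken by $\xi$. Let $a_s(u)=\max(C_s\cap[0,u])$ and $b_s(u)=\min(C_s\cap[u,1])$, and define\footnote{These are random variables. By \eqref{eq:lip}, $K_s(u)$ is jointly continuous, so $\{(s,u):u\in C_s\}$ is closed. Thus $a_s(u)$ is upper and $b_s(u)$ lower semicontinuous in $(s,u)$, and both are Borel.}
$$U^s=(1-W)\,a_s(U)+W\,b_s(U),\qquad \widetilde Y_0=F_{Y_0}^{-1}(U^T).$$
In words, $U^s=U$ if $U\in C_s$, and otherwise $U^s$ is redrawn uniformly in the gap containing $U$. So $U^s$ is uniform for each $s$. As $T$ is independent of $(U,W)$, $U^T$ is uniform too, and $\widetilde Y_0\eqd Y_0$.

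\paragraph{The conditional mean.} Fix $\alpha\in[0,1]$. Given $s$, let $a=a_s(\alpha)$ and $b=b_s(\alpha)$, and write $\alpha=\theta a+(1-\theta)b$ with $\theta\in[0,1]$. Then
\begin{equation}\label{eq:chord}
L_s(\alpha):=E\left[F_{Y_0}^{-1}(U^s)\indic{U>\alpha}\right]=\theta I_{Y_0}(a)+(1-\theta)I_{Y_0}(b).
\end{equation}
Indeed, the event $\{U>b\}=\{U^s>b\}$ contributes $I_{Y_0}(b)$. The event $\{\alpha<U<b\}$ has probability $\theta(b-a)$, and on it $U^s=(1-W)a+Wb$, so it contributes $\theta[I_{Y_0}(a)-I_{Y_0}(b)]$.

\medskip
Because $K_s$ is affine on $[a,b]$ and equals $h_s$ at $a$ and $b$, we have $K_s(\alpha)=\theta h_s(a)+(1-\theta)h_s(b)$. For any $t\in[0,1]$, $K_t$ is a concave majorant of $h_t=h_s-(t-s)I_{Y_0}$. Hence, by \eqref{eq:chord},
\begin{equation}\label{eq:env}
K_t(\alpha)\ \ge\ \theta h_t(a)+(1-\theta)h_t(b)\ =\ K_s(\alpha)-(t-s)L_s(\alpha).
\end{equation}
The function $s\mapsto K_s(\alpha)$ is Lipschitz by \eqref{eq:lip}. By \eqref{eq:env}, its derivative equals $-L_s(\alpha)$ at every $s\in(0,1)$ where it exists. Fubini's theorem and \eqref{eq:ends} now give
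$$E\left[\widetilde Y_0\indic{U>\alpha}\right]=\int_0^1L_s(\alpha)\,ds=K_0(\alpha)-K_1(\alpha)=\int_\alpha^1F_Z^{-1}(u)\,du.$$
This holds for all $\alpha$, so $E(\widetilde Y_0|U)=F_Z^{-1}(U)=Z$ a.s. Finally, $\widetilde Y_0$ is a function of $(U,W,T)$, and $(W,T)$ is independent of $(X,U)$. Therefore
$$E(\widetilde Y_0|X,U)=E(\widetilde Y_0|U)=X_0'\beta,$$
and so $E(\widetilde Y_0|X_0)=X_0'\beta$. The pair $(X,\widetilde Y_0+E(Y))$ shows that $\beta\in\B$.

\subsubsection*{3. Other properties of $\B$}

We have $0_p\in\B'=\B$ because $I_{Y_0}\ge0$. For $\alpha\in(0,1)$, \eqref{eq:min} expresses $I_{X_0'\beta}(\alpha)$ as the minimum over $c$ of a convex function of $(\beta,c)$. It is thus a finite convex function of $\beta\in\R^p$, and in particular a continuous one. So $\B'$, an intersection of sublevel sets of such functions, is convex and closed. Part~1 with $\phi(x)=x^2$ gives $\B\subset\B^V$. Since $V(X)$ is positive definite, $\B^V$ is bounded, and $\B$ is compact. \qed

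\end{document}
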